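# Every Two-Layer Network Can Be Taught to SGD: Surrogate Labels and Dimension-Free Scaling Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

In ridgeless linear regression, labels from an optimally designed surrogate can beat ground-truth labels, but they leave the scaling exponent unchanged. We show that the gain is superpolynomial once the student learns features. The student is a randomly initialized two-layer ReLU network, trained on i.i.d. Gaussian inputs by one-pass SGD with weight decay. For every two-layer ground truth of polynomially bounded norm, we construct a fixed surrogate such that *(i)* it equals the ground truth outside a set of probability $\varepsilon$, and *(ii)* the student trained on its labels reaches excess risk $\varepsilon$ with polynomial width, sample size and time. The ground truth may have any width and any configuration of neurons. The surrogate does not know the initialization, and the hyperparameters do not depend on the ground truth. Surrogate labels therefore give a positive scaling exponent that is independent of the dimension. With noisy ground-truth labels, no polynomial-time learner has such an exponent under a standard lattice assumption.

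## 1 Introduction

In knowledge distillation (Hinton et al., 2015), a target model is trained on labels produced by a surrogate model. The inputs and the training algorithm stay the same, and only the labeling function changes. Weak-to-strong generalization (Burns et al., 2023) shows that the target can end up more accurate than the surrogate.

Ildiz et al. (2025) treat the surrogate as a design variable. For a ridgeless linear student, they find the linear surrogate that minimizes the student's risk. It beats the ground truth whenever the covariance is anisotropic, but under their power-law model the gain is only a constant factor. They leave neural networks open. We ask three questions about a student that learns features: *(i)* Which functions can a fixed surrogate teach it efficiently? *(ii)* On how many inputs must the surrogate depart from the truth? *(iii)* Can its labels give a better scaling exponent than true labels?

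**Main contributions.** We study two-layer ReLU students in which all weights and biases are trained together, with batch size one and a constant step size.

1. Every two-layer network of polynomially bounded norm can be taught in polynomial time. It suffices to relabel an arbitrarily small inverse-polynomial fraction of the inputs (Theorem 1).
2. Under power-law covariances, the resulting risk is $O(n^{-\gamma_0})$ once $n$ exceeds a polynomial in the dimension, with an absolute $\gamma_0>0$. Known hardness results rule out every positive exponent for efficient learning from noisy true labels (Theorem 2).

A real-valued label can encode a whole network for a learner built to decode it. The content of Theorem 1 is that ordinary SGD suffices. The linear surrogate of Ildiz et al. compensates for the student's regularization. For a network, a surrogate can replace weight decay by a penalty that depends on the direction of each neuron. We design this penalty so that it leads random neurons to the right directions.

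### 1.1 Related work

**Distillation and scaling laws.** Medvedev et al. (2025) prove weak-to-strong generalization for random features, and Wu et al. (2026) show that a random-feature student can have a better exponent than its teacher. Xie et al. (2026) study statistical efficiency and convergence speed under distillation. Our benchmark is every efficient learner that receives true labels.

**Learning two-layer networks.** Global guarantees for gradient methods use structure such as orthogonal neurons (Ren et al., 2025), linearly independent neurons and a redesigned loss (Ge et al., 2018), or exponential width (Chizat, 2022). Diakonikolas et al. (2026) learn positive combinations of ReLUs in polynomial time. The general problem is cryptographically hard, even for Gaussian inputs and small noise (Song et al., 2021; Li et al., 2025).

**Computational benefits of supervision.** Panigrahi et al. (2025) show that intermediate teacher checkpoints accelerate the learning of sparse parities. Boix-Adserà (2024) studies distillation with access to the teacher's weights. Kinoshita et al. (2026) analyze synthetic datasets for multi-index models, and Jha et al. (2023) steer training empirically by changing a few labels.

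The closest universal result we know is that of Medvedev et al. (2026), who change the input distribution. They make every polynomial-size circuit learnable, using a nonstandard network that simulates a decoder, following Abbe and Sandon (2020). They ask whether a standard network suffices. We obtain universality with a standard network for two-layer ground truths, changing labels instead of inputs.

**Techniques.** Our correction is a dual certificate in the sense of sparse recovery (Burger and Osher, 2004; Candès and Fernandez-Granda, 2014). Such certificates serve as proof devices for ReLU networks in Akiyama and Suzuki (2021) and Zhou and Ge (2024). Here the certificate is added to the labels, and its gradient flow is designed globally. We also use the link between ReLUs and the Radon transform (Ongie et al., 2020), the directional dynamics of small neurons (Maennel et al., 2018), layer balancedness (Du et al., 2018; Glasgow, 2024), and the mirror-descent argument of Chizat (2022).

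## 2 Problem setup

**Notation.** Inputs are $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$, with $p\ge6$ and $\kappa^{-1}I\preceq\Sigma\preceq I$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product. For $W=(w,b)\in\mathbb R^{p+1}$, put
$$\tilde x=(x,1),\qquad \psi_W(x)=(W\cdot\tilde x)_+,\qquad \|W\|_\Sigma^2=w^\top\Sigma w+b^2 .$$
We identify $w$ with $(w,0)$. Note that $\|\psi_W-\psi_{W'}\|\le|W-W'|$. The unit sphere of $\mathbb R^{p+1}$ is $\mathbb S$, and $\nabla_{\mathbb S}$ is the spherical gradient. The letters $C,c>0$ denote absolute constants.

**Ground truth.** Let $\mathcal F_B$ be the $L^2$ closure of all finite sums $\sum_j a_j\psi_{u_j}$ with $u_j\in\mathbb S$ and $\sum_j|a_j|\le B$. The ground truth is any $f_\star\in\mathcal F_B$, and the excess risk is $\mathcal R(f)=\|f-f_\star\|^2$.

**Stage 1: Surrogate model.** A surrogate is a deterministic function $s:\mathbb R^p\to\mathbb R$. As in Ildiz et al. (2025), it may be designed from $f_\star$ and $\Sigma$. It is fixed before the data and the initialization are drawn.

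**Stage 2: Target model.** The student is $f_\theta=\sum_{i=1}^Ma_i\psi_{W_i}$, with $\theta_i=(a_i,W_i)$. Independently, each $W_i$ starts uniform on $M^{-1/2}\mathbb S$ and each $a_i$ uniform on $\{\pm M^{-1/2}\}$. The student receives i.i.d. samples with $y_k=s(x_k)+z_k$, where $z_k\sim\mathcal N(0,\sigma^2)$ is independent noise and $\sigma\ge0$. It runs
$$\theta^{k+1}=\theta^k-\eta\nabla_\theta\Big[\tfrac12\big(y_k-f_\theta(x_k)\big)^2+\tfrac\lambda2|\theta|^2\Big]_{\theta=\theta^k},\qquad 0\le k<n. \tag{1}$$
The surrogate-to-target model is the last iterate, $f^{s2t}=f_{\theta^n}$.

**Reference: Standard target model.** This is any polynomial-time learner that receives the labels $f_\star(x_k)+z_k$ and returns an efficiently evaluable predictor.

## 3 Analysis for model shift

**Theorem 1.** *There are absolute integers $C_0,C_1,Q_0$ for which the following holds. Let $\varepsilon\in(0,1)$, let $Q\ge\max\{Q_0,p,\kappa,B,\sigma,1/\varepsilon\}$ be an integer, and put $P=Q^{C_1}$. Take any $n\ge Q^{C_0}$ and set*
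$$M=P^2,\qquad \lambda=P^{12},\qquad \eta=P^2/n .$$
*For every $f_\star\in\mathcal F_B$ there is a surrogate $s$, depending only on $(f_\star,\Sigma,Q)$, such that:*

1. *$\mathbb P\big(s(x)\ne f_\star(x)\big)\le\varepsilon$ and $\sup_x|s(x)-f_\star(x)|\le P^{13}$;*
2. *$\mathcal R(f^{s2t})\le\varepsilon$ with probability at least $1-\varepsilon$ over the initialization and the samples.*

To motivate the construction, consider linear regression with effective ridge parameter $\lambda$. The surrogate $\beta_\star+\lambda\Sigma^{-1}\beta_\star$ cancels the shrinkage of the student (Ildiz et al., 2025, Section 3). We likewise add $\lambda$ times a correction $h$. Define the *potential* of $h$ by $V(W)=\langle h,\psi_W\rangle$. It is positively homogeneous of degree one.

**Observation 1.** *If $s=f'+\lambda h$, then the expected objective in (1) equals a constant plus*
$$F(\theta)=\tfrac12\|f_\theta-f'\|^2+\lambda\sum_{i=1}^M\Big(\tfrac12|\theta_i|^2-a_iV(W_i)\Big). \tag{2}$$
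*If $|V|\le1$ on $\mathbb S$, every summand is nonnegative.*

This follows by expanding the square and using $|a_i||W_i|\le|\theta_i|^2/2$. The student therefore fits $f'$, and a neuron with $|a_i|=|W_i|$ pays no penalty where $\operatorname{sign}(a_i)V=1$. We need these peaks to lie at the neurons of $f_\star$. We also need each peak to be reached quickly from a non-negligible set of random starts.

**Proposition 1.** *For suitable $C_1\ge10$ and $Q_0$, there are an integer $1\le m\le P$, signs $\varsigma_j$, weights $\bar a_j\ge0$ and vectors $u_j\in\mathbb S$ for $j\le m$, a function $h$, and a set $\mathcal X\subset\mathbb R^p$ with the following properties.*

1. *$\sum_j\bar a_j\le Q^2$ and $\|f_\star-\sum_j\varsigma_j\bar a_j\psi_{u_j}\|\le1/Q$.*
2. *$\mathbb P(\mathcal X)\le1/Q$, $|h|\le P$ everywhere, and $|h|\le e^{-Q}$ outside $\mathcal X$.*
3. *The potential $V$ of $h$ is smooth on $\mathbb S$, and $\max_{\mathbb S}|V|=1$.*
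4. *For each $j$ there is a set $\mathcal A_j\subset\mathbb S$ of uniform measure at least $1/P$ with this property. Let $u(t)$ be a Lipschitz curve in $\mathbb S$ with $u(0)\in\mathcal A_j$ and $|\dot u-\varsigma_j\nabla_{\mathbb S}V(u)|\le\nu\le1/P$ almost everywhere on its interval of definition. Then $\varsigma_jV(u(t))\ge1/P$ throughout, and for $t\ge P$,*
$$|u(t)-u_j|\le Q^{-4},\qquad 1-\varsigma_jV(u(t))\le e^{-Q}+P\nu^2 .$$

The proof is in Appendix A. An isolated bump at each $u_j$ would not suffice, because a random neuron is far from all of them. Our potential has two parts.

A weak *funnel* draws positive neurons to one fixed great circle and negative neurons to another, preserving their angle along the circle. A prescribed angle is hit, to inverse-polynomial accuracy, with inverse-polynomial probability.

From $m$ prescribed angles, narrow disjoint *ridges* rise along great circles to $u_1,\dots,u_m$. A great circle of neurons corresponds to the hyperplanes containing one affine subspace of codimension two. A ridge is created by changing labels near that subspace, so its cost is polynomial in its sharpness in every dimension.

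The surrogate of Theorem 1 is
$$s=f_\star+\lambda h\mathbf 1_{\mathcal X}=f'+\lambda h,\qquad f'=f_\star-\lambda h\mathbf 1_{\mathcal X^c}. \tag{3}$$
Here $\|f'-f_\star\|\le\lambda e^{-Q}\le1/Q$. Section 5 completes the proof of the theorem.

### 3.1 Weak-to-strong generalization

The surrogate is exact on most inputs, but its rare errors are large.

**Corollary 1.** *The surrogate (3) satisfies $\mathcal R(s)\ge\lambda^2/4>\mathcal R(0)$.*

Indeed, $\|h\|\ge\max_{\mathbb S}|V|=1$, so $\|s-f_\star\|\ge\lambda(1-e^{-Q})$, while $\mathcal R(0)\le B^2$. A surrogate that is worse than the zero predictor thus produces a student of risk $\varepsilon$. By (2), weight decay absorbs its errors, and they determine which features the student acquires.

## 4 Fundamental limits and scaling laws

Fix $\alpha\ge0$ and $\sigma>0$, and let $\Sigma=\operatorname{diag}(i^{-\alpha})_{i\le p}$.

**Definition 1.** A learning procedure has *dimension-free exponent* $\gamma$ if there is a constant $A$ such that, for all $p\ge6$, $n\ge p^A$ and $f_\star\in\mathcal F_1$, its risk is at most $p^An^{-\gamma}$ with probability at least $3/4$.

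**Theorem 2 (Scaling law).**

1. *With surrogate labels, the student (1) has dimension-free exponent $\gamma_0=1/C_0$ and runs in polynomial time. The surrogate differs from $f_\star$ on a set of probability at most $2n^{-\gamma_0}$.*
2. *Assume that no polynomial-time quantum algorithm approximates GapSVP within polynomial factors. Then no standard target model has a positive dimension-free exponent. This remains true if it is given labels from surrogates with $\mathbb P(s\ne f_\star)\le1/(20n)$.*

The proof is in Appendix B. Part 2 is a short consequence of Li et al. (2025), and the new statement is part 1. Together they show that the constant-factor limit for ridgeless linear students does not extend to feature learning. They also show that the relabeled fraction must be polynomial in $1/n$, although they leave its exponent undetermined.

## 5 Risk bounds for the training dynamics

Neurons can shrink exponentially while they travel to the peaks. We therefore measure the error of each neuron relative to its own size. Put $T=\eta n=P^2$, $\mu_i=|\theta_i|^2/2$ and $\mu=\sum_i\mu_i$. Initially $\mu_i=1/M$ and $\mu=1$.

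**Definition 2.** An *approximate flow* is a Lipschitz curve $\theta(t)$ that starts at the initialization, keeps every $W_i$ nonzero, and satisfies $|\dot\theta_i+\nabla_{\theta_i}F(\theta)|\le P^{-4}|\theta_i|$ for all $i$ and almost every $t$.

Call the initialization *good* if, for each $j\le m$, some neuron $i(j)$ starts with sign $\varsigma_j$ and direction in $\mathcal A_j$.

**Proposition 2.** *Every approximate flow satisfies $\mu(t)\le P^3$ for $t\le T$. If the initialization is good and the flow is defined on $[0,T]$, then $\mathcal R(f_{\theta(T)})\le1/Q$.*

**Proposition 3.** *If $n\ge Q^{C_0}$ with $C_0$ large enough, then with probability at least $1-1/(2Q)$ there is an approximate flow on $[0,T]$ with $\theta(T)=\theta^n$.*

Both are proved in Appendix C.

*Proof of Theorem 1.* Part 1 follows from (3) and Proposition 1(2). The initialization fails to be good with probability at most $m(1-1/(2P))^M\le Pe^{-P/2}\le1/(2Q)$. Propositions 2 and 3 now give part 2. ∎

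## 6 Concluding remarks

A fixed labeling function can make every two-layer network of polynomial norm learnable by ordinary SGD. The construction uses knowledge of $f_\star$, and its polynomial exponents are large, so $\gamma_0$ is small. The iteration is analyzed in exact arithmetic.

Three questions remain. The first is the best achievable exponent. The second is whether the surrogate can also be close to $f_\star$ in $L^2$. The third is whether deep students can be taught every polynomial-size circuit in the same way.

## References

- Abbe, Sandon (2020). On the universality of deep learning. NeurIPS.
- Akiyama, Suzuki (2021). On learnability via gradient method for two-layer ReLU neural networks in teacher-student setting. ICML.
- Barron (1993). Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inf. Theory.
- Boix-Adserà (2024). Towards a theory of model distillation. arXiv:2403.09053.
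- Burger, Osher (2004). Convergence rates of convex variational regularization. Inverse Problems.
- Burns et al. (2023). Weak-to-strong generalization. arXiv:2312.09390.
- Candès, Fernandez-Granda (2014). Towards a mathematical theory of super-resolution. Comm. Pure Appl. Math.
- Chizat (2022). Sparse optimization on measures with over-parameterized gradient descent. Math. Programming.
- Diakonikolas, Diakonikolas, Wang, Zarifis (2026). Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940.
- Du, Hu, Lee (2018). Algorithmic regularization in learning deep homogeneous models. NeurIPS.
- Ge, Lee, Ma (2018). Learning one-hidden-layer neural networks with landscape design. ICLR.
- Glasgow (2024). SGD finds then tunes features in two-layer neural networks with near-optimal sample complexity. ICLR.
- Hinton, Vinyals, Dean (2015). Distilling the knowledge in a neural network. arXiv:1503.02531.
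- Ildiz, Gozeten, Taga, Mondelli, Oymak (2025). High-dimensional analysis of knowledge distillation: Weak-to-strong generalization and scaling laws. ICLR; arXiv:2410.18837.
- Jha, Hayase, Oh (2023). Label poisoning is all you need. NeurIPS.
- Kinoshita, Nishikawa, Toyoizumi (2026). Dataset distillation efficiently encodes low-dimensional representations from gradient-based learning of non-linear tasks. arXiv:2603.14830.
- Li, Zadik, Zampetakis (2025). On the hardness of learning one hidden layer neural networks. ALT; arXiv:2410.03477.
- Maennel, Bousquet, Gelly (2018). Gradient descent quantizes ReLU network features. arXiv:1803.08367.
- Medvedev, Lyu, Yu, Arora, Li, Srebro (2025). Weak-to-strong generalization even in random feature networks, provably. ICML.
- Medvedev, Attias, Cornacchia, Misiakiewicz, Vardi, Srebro (2026). Positive distribution shift as a framework for understanding tractable learning. arXiv:2602.08907.
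- Ongie, Willett, Soudry, Srebro (2020). A function space view of bounded norm infinite width ReLU nets. ICLR.
- Panigrahi, Liu, Malladi, Risteski, Goel (2025). Progressive distillation induces an implicit curriculum. ICLR.
- Ren, Nichani, Wu, Lee (2025). Emergence and scaling laws in SGD learning of shallow neural networks. arXiv:2504.19983.
- Song, Zadik, Bruna (2021). On the cryptographic hardness of learning single periodic neurons. NeurIPS.
- Wu, Chen, Misiakiewicz, Mondelli (2026). Improved scaling laws via weak-to-strong generalization in random feature ridge regression. arXiv:2603.05691.
- Xie, Schmidt, Duchi (2026). Two mathematical models of knowledge distillation. arXiv:2611.17230.
- Zhou, Ge (2024). How does gradient descent learn features: A local analysis for regularized two-layer neural networks. NeurIPS.

## A Proofs for Section 3

"Polynomial" means at most $Q^C$, and "inverse polynomial" means at least $Q^{-C}$. The constant $Q_0$ is fixed after all exponents. Proposition 1 is invariant under rotations of the input, so we take $\Sigma$ diagonal. Let $E_+,E_-,E_0$ be the planes spanned by coordinates $\{1,2\}$, $\{3,4\}$, $\{5,6\}$, and let $w_\pm$ be the component of $w$ in $E_\pm$.

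### A.1 Placing the neurons in general position

**Lemma 1.** *There are a polynomial $m\ge1$, an inverse polynomial $\Delta\le1/2$, triples $(\varsigma_j,\bar a_j,u_j)$ satisfying Proposition 1(1), and unit vectors $v_j\in E_{\varsigma_j}$ with the following properties. Let $L_j=\operatorname{span}(u_j,v_j)$, and let $\Pi_j$ be the orthogonal projection onto the complement of $v_j$ in $E_+\oplus E_-$. Then:*

*(a) $u_j\cdot v_j\ge\Delta$ and $|\Pi_ju_j|\ge\Delta$;*

*(b) $|b|\le\zeta\|w\|_\Sigma$ for all $(w,b)\in L_j$, where $\zeta=8\sqrt{\log Q}$;*

*(c) if $k\ne j$ and $W\in L_k$, then $|\Pi_jW|\ge\Delta|W|$ and $\operatorname{dist}(W,L_j)\ge\Delta|W|$.*

*Proof.* By Maurey's sampling lemma (Barron, 1993), $f_\star$ is within $1/(2Q)$ of a network with at most $CQ^4$ unit neurons and total weight at most $B$. Write each neuron as $(\|w\|_\Sigma t+b)_+$, where $t$ is a linear function of $x$ with variance one.

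If $|b|>(\zeta/2)\|w\|_\Sigma$, the neuron is within $e^{-\zeta^2/16}=Q^{-4}$ of either zero or the affine function $\|w\|_\Sigma t+b$. Replace it accordingly. The affine function is a combination of $(\pm t)_+$ and $(\pm(t+1))_+$ with total weight at most $6$. After rescaling, all neurons $(w_j,b_j)$ satisfy $\|w_j\|_\Sigma=1$ and $|b_j|\le\zeta/2$, and the total weight is at most $6B$. Let $\varsigma_j$ be the signs of their coefficients. If no neuron remains, add one with weight zero.

Draw the $v_j\in E_{\varsigma_j}$ independently, with the direction of $\Sigma^{1/2}v_j$ uniform among those at an angle in $[\pi/4,3\pi/4]$ from $\Sigma^{1/2}w_j$. These directions cover at least half of the circle. Next add independent uniform $[-Q^{-4},Q^{-4}]$ variables to the first six coordinates of each $w_j$, and call the perturbed neuron $U_j$. Its weight vector has $\Sigma$-distance at least $1/2$ from $\operatorname{span}(v_j)$, which gives (b). Put $u_j=U_j/|U_j|$. The total error is at most $1/Q$, and the total weight is at most $6B(2\sqrt\kappa+\zeta)\le Q^2$.

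Consider the planar vectors $v_j$ and the components of the $U_j$ in $E_+,E_-,E_0$. They are independent. Each such vector $q$ satisfies $\mathbb P(|q\cdot e|\le t)\le Q^Ct$ for every fixed unit $e$ in its plane. By a union bound, there is a realization in which their lengths, and $|q\cdot q'|$ and $|\det(q,q')|$ for all distinct vectors in a common plane, are inverse polynomial. Changing the signs of the $v_j$ as needed gives (a).

For (c), write $W=t_1v_k+t_2u_k$. If $\varsigma_k\ne\varsigma_j$, the component of $\Pi_jW$ in $E_{\varsigma_k}$ bounds $|t_1|+|t_2|$ up to a polynomial factor. If $\varsigma_k=\varsigma_j$, its component in $E_{-\varsigma_j}$ bounds $|t_2|$, and its component in $E_{\varsigma_j}$ then bounds $|t_1|$.

Finally, let $W'=t_3v_j+t_4u_j$. The $E_0$ component of $W-W'$ gives $|t_2|+|t_4|\le Q^C|W-W'|$. The vectors $v_j,v_k$ are orthogonal or have inverse-polynomial determinant, so also $|t_1|\le Q^C|W-W'|$. Hence $|W|\le Q^C|W-W'|$. ∎

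### A.2 The funnel and the ridges

Define $\Phi(q,t)=q^{-1/2}e^{-t^2/(2q)}$, extended by zero when $q=0$ and $t\ne0$. It is smooth on $\{q\ge0\}$ away from the origin, and $\Phi(a^2q,at)=\Phi(q,t)/a$ for $a>0$. Consequently,
$$|\partial_q^i\partial_t^k\Phi|\le C(q+t^2)^{-(1+2i+k)/2}\qquad(i+k\le2). \tag{4}$$
Put $\varrho=(Q(m+1))^{-1/2}$ and $\bar\rho=\varrho/Q^2$.

**Lemma 2.** *Let $d_1,\dots,d_k\in\mathbb R^p$ be $\Sigma$-orthonormal, with $k\le4$, and let $\xi=(d_i\cdot x)_{i\le k}$. Write $w=\sum_i\omega_id_i+w_\perp$, with $w_\perp$ being $\Sigma$-orthogonal to all $d_i$. Let $G$ and $G_0$ be the densities of $\mathcal N(\xi_0,\Gamma)$ and $\mathcal N(0,I_k)$, and let $A$ be a symmetric matrix. Then $h=\sqrt{2\pi}\operatorname{tr}(A\nabla^2G(\xi))/G_0(\xi)$ has potential*
$$(\omega^\top A\omega)\,\Phi\big(\omega^\top\Gamma\omega+\|w_\perp\|_\Sigma^2,\;b+\omega\cdot\xi_0\big).$$
*If $A$ and $\Gamma^{-1}$ have polynomial norm, $\Gamma\preceq(\varrho/Q)^2I$ and $|\xi_0|\le\zeta$, then*
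$$|h|\le Q^C\exp\big(-Q^2|\xi-\xi_0|^2/(8\varrho^2)\big).$$

*Proof.* The vector $\xi$ has density $G_0$ and is independent of $t=b+w_\perp\cdot x$. For $\omega\ne0$, two integrations by parts show that $\int\operatorname{tr}(A\nabla^2G)(\omega\cdot\xi+t)_+\,d\xi$ equals $\omega^\top A\omega$ times the density at zero of $\omega\cdot\xi+t$ under $G$. Averaging over $t$ gives the formula. For $\omega=0$ both sides vanish.

Since $|\xi|^2/2\le|\xi_0|^2+|\xi-\xi_0|^2$ and $e^{\zeta^2}=Q^{64}$, we have $G/G_0\le Q^C\exp(-Q^2|\xi-\xi_0|^2/(4\varrho^2))$. Also $|\operatorname{tr}(A\nabla^2G)|\le Q^C(1+|\xi-\xi_0|^2)G$. The bound follows. ∎

**The funnel.** Apply Lemma 2 to $E_+\oplus E_-$ with $\xi_0=0$. It realizes
$$V_0(W)=(|w_+|^2-|w_-|^2)\,\Phi(S^2,b),\qquad S^2=\bar\rho^2(|w_+|^2+|w_-|^2)+\|w_\perp\|_\Sigma^2 .$$
Note that $\bar\rho|w|\le S\le|w|$.

**The ridges.** Fix $j$, and apply Lemma 2 to the plane $\{w:(w,b)\in L_j\}$. By Lemma 1(b), there is $\xi_0$ with $|\xi_0|\le\zeta$ such that
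$$\ell(W)=\Big(\sum_i\omega_id_i,\,-\omega\cdot\xi_0\Big)$$
is a linear projection onto $L_j$. Then $W-\ell=(w_\perp,\bar b)$, where $\bar b=b+\omega\cdot\xi_0$. We have $|\omega|\le|\ell|\le Q|\omega|\le Q|W|$. Since $W\mapsto W-\ell(W)$ vanishes on $L_j$,
$$\operatorname{dist}(W,L_j)\le|W-\ell|\le2Q\operatorname{dist}(W,L_j),\qquad \|W-\ell\|_\Sigma\le|W-\ell|\le Q\|W-\ell\|_\Sigma. \tag{5}$$

Let $\tau=2^{-K}$ be an inverse polynomial to be chosen. Put $r=\tau^2\bar\rho$ and $\rho_k=4^kr$, so that $\rho_K=\bar\rho$. Taking $\omega^\top\Gamma\omega=\rho_k^2|\ell|^2$ in Lemma 2 realizes
$$R_j(W)=\frac{|\ell|^2+(u_j\cdot\ell)^2}{2}\sum_{k=0}^K2^{-k-1}\rho_k\,\Phi\big(\rho_k^2|\ell|^2+\|w_\perp\|_\Sigma^2,\;\bar b\big).$$
The mixture of widths gives the ridge a slowly decaying attraction from every transverse direction.

The correction $h$ is the combination of these functions whose potential is
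$$V=\sum_{j=1}^m\varsigma_j\beta_jR_j+\Lambda\tau V_0. \tag{6}$$
The amplitudes $\beta_j\in[1/2,3/2]$ and the polynomial $\Lambda$ are chosen below. Note that $V$ is even and smooth on $\mathbb S$.

For $u\in\mathbb S$ with $\ell=\ell(u)\ne0$, define
$$\hat\ell=\ell/|\ell|,\qquad \chi=u_j\cdot\hat\ell,\qquad N=(u-\ell)/|\ell|,\qquad X=\|N\|_\Sigma .$$
The *tube* around ridge $j$ is $\mathcal T_j=\{X\le X_0\}$, where $X_0=\min\{\bar\rho,\Delta/(8Q)\}$. By (5), on the tube
$$8/9\le|\ell|\le8/7,\qquad |u-\ell|\le2QX\le\Delta/4. \tag{7}$$
Lemma 1(c) then shows that the tubes are disjoint. Conversely, (5) gives $X\le4Q\operatorname{dist}(u,L_j)$ whenever this distance is at most $1/(4Q)$.

For $Z=(w_\perp,t)\in\ker\ell$, put $\Psi(Z)=\Phi(1+\|w_\perp\|_\Sigma^2,t)$. Then
$$R_j(u)=|\ell|\,\frac{1+\chi^2}{2}\sum_{k=0}^K2^{-k-1}\Psi(N/\rho_k). \tag{8}$$

**Lemma 3.** *The following bounds hold uniformly in $K$.*

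*(a) $V_0$ and its first two derivatives are polynomially bounded on $\mathbb S$. If $u\in\mathbb S$ and $\operatorname{dist}(u,L_j)\ge D>0$, then $R_j$ and its first two derivatives at $u$ are at most $\tau(Q/D)^C$.*

*(b) On $\mathcal T_j$, $\;c\min\{1,\tau\sqrt{\bar\rho/X}\}\le R_j\le C\tau/X$.*

*(c) On $\mathcal T_j$ there is $J\ge c\min\{1,X^2/r^2\}$ such that, for every unit $g\in L_j$,*
$$g\cdot\nabla_{\mathbb S}R_j=\frac{R_j}{|\ell|}\left[\frac{2\chi\,(u_j\cdot g-\chi\,\hat\ell\cdot g)}{1+\chi^2}+J\,\hat\ell\cdot g+O(QX)\right]. \tag{9}$$

*Proof.* (a) All linear and quadratic forms involved have polynomial norm. The arguments of $\Phi$ satisfy $q+t^2\ge\bar\rho^2$ for $V_0$, and $q+t^2\ge D^2/Q^2$ for $R_j$. Apply (4) and $\sum_k2^{-k-1}\rho_k\le\tau$.

(b) We have $e^{-\|Z\|_\Sigma^2/2}\le\Psi(Z)\le\min\{1,C/\|Z\|_\Sigma\}$, which gives the upper bound. Let $k_*$ be the least $k$ with $\rho_k\ge X$. Then $\Psi(N/\rho_{k_*})\ge1/2$ and $2^{-k_*}\ge\frac12\min\{1,\sqrt{r/X}\}$. This term of (8) gives the lower bound.

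(c) For $Z=(w_\perp,t)$ and $q=\|w_\perp\|_\Sigma^2$, direct differentiation gives
$$-Z\cdot\nabla\log\Psi(Z)=\frac q{1+q}+\frac{t^2}{(1+q)^2}\ge\frac14\min\{1,\|Z\|_\Sigma^2\}.$$
Let $J_k$ be this quantity at $Z=N/\rho_k$, and let $J$ be the average of the $J_k$ weighted by the terms of (8). For $k\le k_*$ we have $J_k\ge\frac1{64}\min\{1,X^2/r^2\}$. The terms with $k>k_*$ sum to at most twice the term $k_*$. This proves the bound on $J$.

Moving $W$ in the direction $g$ changes $\ell$ by $g$ and fixes $W-\ell$. Hence $\partial_gN=-N(\hat\ell\cdot g)/|\ell|$, and
$$\partial_gR_j=\frac{R_j}{|\ell|}\left[\hat\ell\cdot g+\frac{2\chi\,(u_j\cdot g-\chi\,\hat\ell\cdot g)}{1+\chi^2}+J\,\hat\ell\cdot g\right].$$
By homogeneity, $g\cdot\nabla_{\mathbb S}R_j=\partial_gR_j-(g\cdot u)R_j$. Finally, $\big|\hat\ell-|\ell|u\big|\le3|u-\ell|\le6QX$. ∎

### A.3 Proof of Proposition 1

Part 1 is Lemma 1. By Lemma 3(a), there is a polynomial $P_0\ge Q$, independent of $\Lambda,\tau,\beta$, with two properties. It bounds $V_0$ and its first two derivatives on $\mathbb S$. At any $u$, the ridges whose tubes do not contain $u$ contribute at most $P_0\tau$ to $V$ and its first two derivatives.

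We choose parameters in this order:

1. a small inverse polynomial $\delta$, as required in Step 3;
2. a large polynomial $\Lambda$, as required in Step 2, and then $P_1=(1+\Lambda)P_0$;
3. a large polynomial $\Lambda'\ge2P_1$, as required in Step 4;
4. an inverse polynomial $\tau$ with $\Lambda'\tau\le Q^{-10}$ and $r<X_0$.

Each requirement involves only earlier parameters and is uniform in $\beta$.

**Step 1: The peaks.** Write $\hat\ell_\varphi=u_j\cos\varphi+u_j^\perp\sin\varphi$, where $u_j^\perp\in L_j$ is a unit vector orthogonal to $u_j$. Parametrize the tube by
$$u(\varphi,Z)=\frac{\hat\ell_\varphi+rZ}{|\hat\ell_\varphi+rZ|},\qquad Z\in\ker\ell,$$
with the norm $\|\cdot\|_\Sigma$ on $Z$. By (8), $R_j=|\ell|\,\mathcal G$, where
$$\mathcal G(\varphi,Z)=\frac{1+\cos^2\varphi}{2}\sum_{k=0}^K2^{-k-1}\Psi(4^{-k}Z).$$
By (7) and Lemma 3(b), $|R_j-\mathcal G|\le CQ\tau$. Thus, on $\mathcal T_j$,
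$$\varsigma_jV=\beta_j\mathcal G+O(P_1\tau). \tag{10}$$
For $\|Z\|_\Sigma\le1$, the parametrization has absolutely bounded first and second derivatives, and $|\ell|=|\hat\ell_\varphi+rZ|^{-1}=1+O(Qr)$ in $C^2$. So (10) holds there in $C^2$.

The function $\mathcal G$ attains its maximum $1-\tau/2$ at the origin, where its Hessian is at most $-I/2$. Its third derivatives are absolutely bounded for $\|Z\|_\Sigma\le1$. Fix a small absolute $c_*$ and define the *core*
$$\mathcal C_j=\{u(\varphi,Z):|\varphi|\le c_*,\ \|Z\|_\Sigma\le c_*\}.$$
On this convex coordinate domain, the Hessian of $\mathcal G$ is at most $-I/4$ and that of $\varsigma_jV$ is at most $-I/10$. On $\mathcal T_j\setminus(\mathcal C_j\cup-\mathcal C_j)$ we have $\mathcal G\le1-c$, because either the angular factor or the term $k=0$ loses a constant.

The maximum $H_j(\beta)=\max_{\mathcal C_j}\varsigma_jV$ is continuous in $\beta$ and equals $\beta_j+O(P_1\tau)$. Hence $\beta\mapsto(\beta_j+1-H_j(\beta))_j$ maps $[1/2,3/2]^m$ into itself. Choose $\beta$ to be a fixed point, which exists by Brouwer's theorem. Then $H_j=1$ and $\beta_j=1+O(P_1\tau)$ for all $j$.

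Outside the tubes, $|V|\le P_1\tau$. Together with (10) and evenness, this proves part 3. Strong concavity gives
$$1-\varsigma_jV\le C|\nabla_{\mathbb S}V|^2\quad\text{on }\mathcal C_j. \tag{11}$$
Also, a point $u\in\mathcal T_j$ with $u\cdot u_j>0$ and $\varsigma_jV(u)\ge1-\tau$ lies in $\mathcal C_j$ and has $\varphi^2+\|Z\|_\Sigma^2\le CP_1\tau$. Such a point satisfies
$$|u-u_j|\le Q^{-4}. \tag{12}$$

For part 4, take $\varsigma_j=+1$. The other case exchanges $E_+$ with $E_-$ and $V$ with $-V$. Consider a curve with $|\dot u-\nabla_{\mathbb S}V|\le\nu\le\tau$.

**Step 2: The funnel brings the curve near $v_j$.** Put $a=u\cdot v_j$, $o=(\Pi_ju,b)$ and $\delta_1=\min\{\bar\rho,\Delta\delta/6\}$. The vector $o$ has four coordinates. Define
$$\mathcal A_j=\{a\ge1/Q,\ |o|\le\delta_1a/2\},\qquad \Omega_1=\{a\ge1/Q,\ |o|\le\delta_1a,\ |u-v_j|\ge\delta/2\}.$$
Represent a uniform $u$ as a normalized standard Gaussian vector. It lies in $\mathcal A_j$ if the Gaussian coordinate along $v_j$ is in $[1,2]$, the four coordinates of $o$ have norm at most $\delta_1/2$, and the rest have norm at most $\sqrt{2p}$. So $\mathcal A_j$ has measure at least $c\delta_1^4$.

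Let $u\in\mathcal A_j\cup\Omega_1$ and $D_k=\operatorname{dist}(u,L_k)$. For $k\ne j$, Lemma 1(c) gives $\Delta(1-D_k)\le\delta_1+D_k$, so $D_k>\Delta/4$. On $\Omega_1$, Lemma 1(a) gives
$$\delta/3\le\sqrt{1-a^2}=\operatorname{dist}(u,\operatorname{span}v_j)\le(\delta_1+2D_j)/\Delta,$$
so $D_j\ge\Delta\delta/12$. By Lemma 3(a), on $\Omega_1$,
$$\dot u=\Lambda\tau(\nabla_{\mathbb S}V_0+e),\qquad |e|\le\epsilon_1:=(Q/\delta)^C/\Lambda .$$

Write $I=|w_+|^2-|w_-|^2$, $\Phi=\Phi(S^2,b)$ and $k_0=\bar\rho^2(b^2/S^4-1/S^2)-1$. The $w_+$, $w_-$ and $b$ components of $\nabla_{\mathbb S}V_0$ are
$$g_+w_+,\qquad(g_+-4\Phi)w_-,\qquad-I\Phi(1+S^{-2})b,\qquad\text{where }g_+=\Phi(2+Ik_0).$$
Since $I\bar\rho^2\le S^2$,
$$g_+\ge\Phi(1-I)\ge0\qquad\text{whenever }I\ge0. \tag{13}$$
On $\mathcal A_j\cup\Omega_1$ we have $I\ge a^2/2$ and $|b|\le S\le1$, so $\Phi\ge1/2$. On $\Omega_1$ we also have $I\le a^2+\delta_1^2\le1-\delta^2/16$, so $g_+\ge\delta^2/32$. No coordinate of $o$ has a growth rate above $g_+$.

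Measure time in units of $1/(\Lambda\tau)$. For large $\Lambda$, on $\Omega_1$,
$$\dot a\ge g_+a-\epsilon_1\ge\frac{\delta^2}{64Q},\qquad \frac d{dt}\frac{|o|}a\le\frac{\epsilon_1}a+\frac{|o|\epsilon_1}{a^2}\le2Q\epsilon_1 .$$
The curve therefore stays in $\Omega_1$ for at most $64Q/\delta^2$ units. Choose $\Lambda\ge64Q/\delta^2$ so large that $128Q^2\epsilon_1/\delta^2<\delta_1/2$. Then a curve from $\mathcal A_j$ can leave $\Omega_1$ only through $|u-v_j|=\delta/2$. It reaches $|u-v_j|\le\delta/2$ by time $1/\tau$ in the original units.

Enlarging $\Lambda$ if needed, and using $R_j\ge0$, we also have
$$V\ge\tau\big(\Lambda/(4Q^2)-P_0\big)\ge2\tau\quad\text{on }\mathcal A_j. \tag{14}$$

**Step 3: The ridge captures the curve.** On the ball $|u-v_j|\le\delta$ we have $X\le4Q\delta$ and $|\hat\ell-v_j|\le5Q\delta$. For small $\delta$, this ball lies in $\mathcal T_j$, and on it $I\ge0$ and $u\cdot u_j>\Delta/2$.

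Suppose that $V(u)\le\Lambda'\tau$ at a point of the ball. Then $R_j\le2(\Lambda'+P_1)\tau\le3Q^{-10}$. Lemma 3(b) forces $X>r$, so $J\ge c$ and $R_j\ge c\tau\sqrt{\bar\rho/(Q\delta)}$.

Apply (9) with $g=v_j$. The first and last terms in the bracket are $O(Q^2\delta)$, and $\hat\ell\cdot v_j\ge1/2$. The funnel contributes $\Lambda\tau g_+a\ge0$ by (13). Hence
$$v_j\cdot\nabla_{\mathbb S}V\ge c\tau\sqrt{\bar\rho/(Q\delta)}-P_0\tau\ge2\tau$$
for a small inverse polynomial $\delta$ that does not depend on $\Lambda$. So $\dot a\ge\tau$ while $V\le\Lambda'\tau$. The curve remains in the ball and reaches $V\ge\Lambda'\tau$ within a further time $1/\tau$.

**Step 4: The curve climbs the ridge.** By time $2/\tau$, the curve has entered
$$\Omega_2=\{u\in\mathcal T_j:\ V(u)\ge\Lambda'\tau,\ u\cdot u_j\ge\Delta/2\}.$$
On $\Omega_2$ we have $R_j\ge\Lambda'\tau/3$, so $X\le C/\Lambda'$ by Lemma 3(b). For large $\Lambda'$ this implies $X<X_0$ and $\chi\ge\Delta/4$.

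On $\Omega_2\setminus\mathcal C_j$, either $|\varphi|>c_*$ or $X>c_*r$. In both cases $1-\chi^2+J\ge c$. With $g=u_j$, the bracket in (9) is at least $\chi(1-\chi^2+J)-CQX\ge c\Delta$. For a large polynomial $\Lambda'$ we get
$$u_j\cdot\nabla_{\mathbb S}V\ge c\Delta\Lambda'\tau-P_1\tau\ge2\tau\quad\text{on }\Omega_2\setminus\mathcal C_j. \tag{15}$$

The core lies in the interior of $\Omega_2$. By (15) and $\nu\le\tau$, both $V$ and $u\cdot u_j$ strictly increase along the curve near the boundary of $\Omega_2$. The curve therefore never leaves $\Omega_2$.

By (11) and (15), $|\nabla_{\mathbb S}V|^2\ge4\tau^2(1-V)$ on $\Omega_2$. Since $\frac d{dt}V\ge\frac12|\nabla_{\mathbb S}V|^2-\frac12\nu^2$, we obtain
$$1-V(u(t))\le2e^{-2\tau^2t}+\nu^2/\tau^2\qquad(t\ge2/\tau).$$
Choose $P\ge\max\{Q\tau^{-2},\,m,\,C\delta_1^{-4}\}$, and let $\nu\le1/P$. For $t\ge P$, the right side is at most $e^{-Q}+P\nu^2$. It is also at most $\tau$, so (12) applies. For $t\le P$, (14) and $\frac d{dt}V\ge-\nu^2/2$ give $V\ge\tau\ge1/P$. This proves part 4.

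**Step 5: Size and support of $h$.** Let $\mathcal X$ be the union of the $m+1$ sets $\{|\xi-\xi_0|\le\varrho\}$ belonging to the ridges and the funnel. Each $\xi$ is standard Gaussian in dimension at least two, so $\mathbb P(\mathcal X)\le(m+1)\varrho^2/2\le1/Q$.

Every covariance used satisfies $r^2I\preceq\Gamma\preceq(\varrho/Q)^2I$, and $r$ is inverse polynomial. Lemma 2 gives $|h|\le Q^C$ everywhere and $|h|\le Q^Ce^{-Q^2/8}\le e^{-Q}$ outside $\mathcal X$. Enlarging $C_1$ proves part 2. ∎

## B Proofs for Section 4

*Proof of Theorem 2.* For part 1, apply Theorem 1 with $Q=\lfloor n^{1/C_0}\rfloor$ and $\varepsilon=1/Q\le2n^{-1/C_0}$. Since $\kappa=p^\alpha$, its hypothesis holds for $n\ge p^A$ with $A=A(\alpha,\sigma)$. Each step costs $O(Mp)$ operations, and $M$ is polynomial in $n$.

For part 2, we use the following result of Li et al. (2025, Section 4). Let $\phi:\mathbb R\to[-1,1]$ be $1$-Lipschitz and $1$-periodic. Consider the functions $\phi(2\sqrt p\,v\cdot x')$, for unit vectors $v$, with $x'\sim\mathcal N(0,I_p)$ and Gaussian label noise of inverse-polynomial level. Suppose a polynomial-time learner, with probability at least $2/3$, beats the squared loss of the best constant by an inverse polynomial on every such function. Then a polynomial-time quantum algorithm approximates GapSVP within polynomial factors.

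Take $\phi(t)=\operatorname{dist}(t,\mathbb Z)$ and noise level $1/p$. The variance of $\phi(2\sqrt p\,v\cdot x')$ tends to $1/48$. Let $\phi_p=\phi\mathbf 1_{[-p,p]}$, which is a combination of $4p+1$ ReLUs with coefficients at most $2$ in absolute value. Put $x=\Sigma^{1/2}x'$. For a suitable $D$ polynomial in $p$,
$$f_\star(x)=D^{-1}\phi_p\big(2\sqrt p\,v\cdot\Sigma^{-1/2}x\big)\in\mathcal F_1 .$$
The truncation changes the value with probability at most $2e^{-p/8}$.

Given samples of the periodic function, transform the inputs, divide the labels by $D$, and add Gaussian noise to bring the noise variance to $\sigma^2$. For polynomial $n$, the resulting dataset is within total variation distance $o(1)$ of one labeled by $f_\star$. It is within $1/20+o(1)$ of one labeled by any $s$ with $\mathbb P(s\ne f_\star)\le1/(20n)$.

A learner with positive dimension-free exponent would reach risk $1/(1000D^2)$ for some polynomial $n$, with probability at least $3/4-1/20-o(1)>2/3$. Multiplying its output by $D$ beats the best constant by a constant margin. This contradicts the assumption. ∎

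## C Proofs for Section 5

When all $W_i\ne0$, we have $W_i\cdot\tilde x\ne0$ almost surely. By dominated convergence, $F$ is then continuously differentiable, and $\nabla F$ is the mean of the stochastic gradient in (1).

### C.1 Proof of Proposition 2

**Total mass.** Define
$$\phi_i=a_i\psi_{W_i}/\mu_i,\qquad U_i=1-a_iV(W_i)/\mu_i .$$
Then $\|\phi_i\|\le1$, $0\le U_i\le2$, $f_\theta=\sum_i\mu_i\phi_i$, and $F=\frac12\|f_\theta-f'\|^2+\lambda\sum_i\mu_iU_i$. Homogeneity gives
$$\dot\mu_i=2\mu_i\big[\langle f'-f_\theta,\phi_i\rangle-\lambda U_i+e_i\big],\qquad|e_i|\le P^{-4}. \tag{16}$$
Summing, and using $2\langle f'-f_\theta,f_\theta\rangle\le\|f'\|^2/2\le2Q^2$, we get $\dot\mu\le2Q^2+2P^{-4}\mu$. For $t\le T$ it follows that
$$\mu(t)\le2(1+2Q^2t)\le P^3,\qquad\|f'-f_\theta\|\le2P^3. \tag{17}$$

**Directions of the good neurons.** Fix $i=i(j)$, and put $u=W_i/|W_i|$ and $q=\varsigma_ja_i/|W_i|$. Initially $q=1$. The gradient of $\frac12\|f_\theta-f'\|^2$ in $\theta_i$ has norm at most $\|f_\theta-f'\|\,|\theta_i|$. In the time variable $t'=\lambda t$, we therefore have
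$$\dot a_i=V(W_i)-a_i+e_a,\qquad\dot W_i=a_i\nabla V(W_i)-W_i+e_W,\qquad|(e_a,e_W)|\le3P^{-9}|\theta_i| .$$
While $|q-1|\le1/2$, this implies
$$|\dot u-q\varsigma_j\nabla_{\mathbb S}V(u)|\le6P^{-9},\qquad|\dot q-(1-q^2)\varsigma_jV(u)|\le15P^{-9}.$$

Consider an initial interval on which $|q-1|\le30P^{-8}$. Since $|\nabla V|\le\|h\|\le P$, Proposition 1(4) applies there with $\nu=31P^{-7}$. Hence $\varsigma_jV(u)\ge1/P$, and
$$\frac d{dt'}|q-1|\le-\frac{|q-1|}P+15P^{-9}.$$
This gives $|q-1|\le15P^{-8}$. By continuity, the interval is the whole run.

Let $t_1=P/\lambda$. We have $\phi_i=\varsigma_j\frac{2q}{1+q^2}\psi_u$ and $U_i\le(q-1)^2+1-\varsigma_jV(u)$. For $t\ge t_1$, Proposition 1(4) yields
$$\lambda U_{i(j)}\le\lambda e^{-Q}+C/P\le Q^{-4},\qquad\|\phi_{i(j)}-\varsigma_j\psi_{u_j}\|\le2Q^{-4}. \tag{18}$$
In particular, $\tilde f=\sum_j\bar a_j\phi_{i(j)}$ satisfies $\|\tilde f-f'\|\le3/Q$.

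**Fitting the weights.** By (16) and (17), $\frac d{dt}\log\mu_i\ge-6\lambda$. Thus $\log\mu_i(t_1)\ge-\log M-6P\ge-7P$. Define
$$\mathcal L(t)=\sum_j\bar a_j\log\mu_{i(j)}(t)-\mu(t).$$
By (17), $\mathcal L(T)\le PQ^2$ and $\mathcal L(t_1)\ge-8PQ^2$. For $t\ge t_1$, (16) and (18) give
$$\tfrac12\dot{\mathcal L}\ \ge\ \langle f'-f_\theta,\tilde f-f_\theta\rangle+\lambda\sum_i\mu_iU_i-Q^{-2}-P^{-4}(Q^2+P^3)\ \ge\ F-7Q^{-2}.$$
The last step uses $\langle f'-f_\theta,\tilde f-f_\theta\rangle\ge\frac12\|f'-f_\theta\|^2-\frac12\|\tilde f-f'\|^2$.

Since $T=P^2$ and $P\ge Q^{10}$, integration shows that $F\le8Q^{-2}$ at some time in $[t_1,T]$. Along an approximate flow, $\dot F\le P^{-8}|\theta|^2/4\le P^{-5}$. Hence $F(\theta(T))\le9Q^{-2}$, and
$$\mathcal R(f_{\theta(T)})\le\big(\sqrt{2F(\theta(T))}+\|f'-f_\star\|\big)^2\le36Q^{-2}\le1/Q .\qquad∎$$

### C.2 Proof of Proposition 3

**Continuity of the gradient.** Suppose that $\mu(\theta)\le P^3$, and that $|a_i|\le|W_i|\ne0$ and $|\theta_i'-\theta_i|\le\delta|\theta_i|$ for all $i$, where $\delta\le1/10$. We claim that
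$$|\nabla_{\theta_i}F(\theta')-\nabla_{\theta_i}F(\theta)|\le Q^C\delta^{1/4}|\theta_i| . \tag{19}$$
The gradient is
$$\nabla_{\theta_i}F=\lambda\theta_i-\mathbb E\big[(s-f_\theta)\big(\psi_{W_i},\,a_i\mathbf 1\{W_i\cdot\tilde x>0\}\tilde x\big)\big].$$
We have $|s(x)|\le Q|\tilde x|+P^{13}$ and $|f_{\theta'}(x)-f_\theta(x)|\le C\delta P^3|\tilde x|$. So the changes in all factors other than the indicator contribute at most $Q^C\delta|\theta_i|$.

The indicator changes only if $|W_i\cdot\tilde x|\le2\delta|W_i||\tilde x|$. This requires $|\tilde x|>\delta^{-1/2}$ or $|W_i\cdot\tilde x|\le2\sqrt\delta\,|W_i|$. A possibly degenerate Gaussian variable $Y\not\equiv0$ satisfies $\mathbb P(|Y|\le t)\le Ct/(\mathbb EY^2)^{1/2}$. The indicator therefore changes with probability at most $Q^C\sqrt\delta$, and Cauchy–Schwarz gives (19).

**Concentration.** Let $g_i^k$ be the stochastic gradient of neuron $i$ at step $k$, and put
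$$Z_k=\lambda+(|y_k|+2P^3|\tilde x_k|)|\tilde x_k| .$$
The $Z_k$ are i.i.d., and $\mathbb EZ_k^2\le\bar Z^2$ for a polynomial $\bar Z$. If $\mu(\theta^k)\le2P^3$, then $|g_i^k|\le Z_k|\theta_i^k|$.

Define $D_i^k=(g_i^k-\nabla_{\theta_i}F(\theta^k))/|\theta_i^k|$ when $\mu(\theta^k)\le2P^3$ and all hidden weight vectors are nonzero, and $D_i^k=0$ otherwise. These are martingale differences with $\mathbb E|D_i^k|^2\le\bar Z^2$ and $|D_i^k|\le Z_k+\bar Z$.

Split the steps into at most $n^{1/3}$ consecutive blocks, each of length between $n^{2/3}$ and $3n^{2/3}$. By Chebyshev's inequality, except with probability $n^{-1/3}(1+64MP^8\bar Z^2)\le1/(2Q)$, every block $\mathcal I$ and every neuron satisfy
$$\sum_{k\in\mathcal I}Z_k\le2|\mathcal I|\bar Z,\qquad\Big|\sum_{k\in\mathcal I}D_i^k\Big|\le\frac{|\mathcal I|}{8P^4}. \tag{20}$$

**Interpolation.** Assume (20). Assign time $\eta k$ to step $k$, and let $\theta(t)$ interpolate linearly between block endpoints. Put $\delta=12T\bar Zn^{-1/3}$. We show by induction over blocks that $\theta(t)$ is an approximate flow and that $|a_i|\le|W_i|$ at every step.

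Let $\theta^\circ$ be the start of a block $\mathcal I$. By the induction hypothesis and (17), $\mu(\theta^\circ)\le P^3$. Since $\eta\sum_{\mathcal I}Z_k\le\delta/2$, an induction over the steps of the block gives
$$|\theta_i^k-\theta_i^\circ|\le(e^{\delta/2}-1)|\theta_i^\circ|\le\delta|\theta_i^\circ|,\qquad\mu(\theta^k)\le2P^3 .$$
In particular, no $W_i$ vanishes at these steps or along the interpolation.

For one neuron, a step has the form
$$a'=(1-\eta\lambda)a+\eta W\cdot G,\qquad W'=(1-\eta\lambda)W+\eta aG,$$
where $G=(y_k-f_{\theta^k}(x_k))\mathbf 1\{W\cdot\tilde x_k>0\}\tilde x_k$. Since $\eta(\lambda+|G|)\le\eta Z_k\le1$,
$$a'^2-|W'|^2\le\big((1-\eta\lambda)^2-\eta^2|G|^2\big)(a^2-|W|^2)\le0 .$$
So the inequality $|a_i|\le|W_i|$ persists.

On the block, the interpolation has velocity
$$\dot\theta_i=-\frac1{|\mathcal I|}\sum_{k\in\mathcal I}\big(\nabla_{\theta_i}F(\theta^k)+|\theta_i^k|D_i^k\big).$$
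Replace $|\theta_i^k|$ by $|\theta_i^\circ|$ in the last term, and apply (19) and (20). This gives
$$|\dot\theta_i+\nabla_{\theta_i}F(\theta(t))|\le\Big(2Q^C\delta^{1/4}+\frac1{8P^4}+3\delta\bar Z\Big)|\theta_i^\circ|\le P^{-4}|\theta_i(t)|$$
once $n\ge Q^{C_0}$ with $C_0$ large. This completes the induction. ∎
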